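# Replacing One Arm by the Others in Structural Causal Bandits: The Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, the reward of one arm can often be written in terms of other arms, and solvers use such formulas to credit an arm with pulls it never received (Lee and Bareinboim 2019). We ask how good a substitute these pulls are. How closely can $n$ pulls of other arms imitate one pull of a given arm, whatever the underlying model? Equivalently, what is the least worst-case bias of a $[0,1]$-valued estimate of its reward? We answer this for every causal diagram, with arbitrary unobserved confounding and an arbitrary family of available experiments. The optimal error is $n^{-\kappa+o(1)}$, where $\kappa$ is given by finitely many linear programs read off the diagram. The possible values of $\kappa$ are exactly $0$, $\infty$, and all rationals that are at least $1$, and each occurs among possibly-optimal arms. If an arm can be replaced only because $k$ non-manipulable variables are recorded, then $\kappa\le k$, and this is sharp. Computing $\kappa$ is $\Sigma_2^p$-hard.

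## Introduction

Causal knowledge allows one experiment to inform us about another. This is especially useful in sequential decision-making, where experiments are paid for in lost reward. In a *structural causal bandit* (Lee and Bareinboim 2018), the arms are interventions on a system with a known causal diagram, and the diagram singles out the *possibly-optimal minimal intervention sets* (POMISs).

Lee and Bareinboim (2019) extended this framework to variables that can be observed but not manipulated. Their algorithm z²ID expresses the reward of a POMIS arm through subfamilies of the other POMISs. The resulting estimates are averaged on the premise that they are unbiased. The average is then passed to a bandit solver as if it came from some effective number of pulls of the arm itself. We study how accurately such a substitution can be made by any method.

Later work settled when a formula exists, assuming that all probabilities are positive (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022), and examined how far positivity can be weakened (Hwang et al. 2024; Chen and Darwiche 2024). Under positivity conditions there are also robust estimators (Jung et al. 2023) and samplers (Bhattacharyya et al. 2022; Rahman, Jordan, and Kocaoglu 2024). Bandit algorithms that share data across arms have been developed further as well (Wei et al. 2023; Elahi, Kocaoglu, and Ghasemi 2026). To our knowledge, none of these works determines the error that is achievable uniformly over the models of a diagram. That error is a deficiency in the sense of Le Cam (1964). It is also the rate of a Bernoulli factory (Keane and O'Brien 1994), which for a single coin is governed by smoothness (Holtz, Nazarov, and Peres 2011). Here it turns out to be governed by the diagram.

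> (a) $A\to C\leftarrow B,\quad A\to Y\leftarrow C,\quad A\leftrightarrow B\leftrightarrow Y$
>
> (b) $R_1,R_2,R_3\to W\to Y,\quad R_1\leftrightarrow R_2\leftrightarrow R_3\leftrightarrow R_1$
>
> Figure 1: Two diagrams with reward $Y$. Diagram (a) is from Lee and Bareinboim (2019), with $A$ non-manipulable.

In Fig. 1a the POMISs are $\emptyset$, $\{B\}$ and $\{C\}$. The do-nothing arm is recovered from the other two by
$$P(y)=\sum_{a,b,c}P_b(a,c)\,P_c(a,b,y)\,/\,P_b(a).$$
The division is troublesome when a value $a$ has probability about $1/n$. We will see that no method avoids this, so the optimal error is $n^{-1+o(1)}$.

In Fig. 1b, suppose we may intervene on $W$ or on any two of the $R_i$. The do-nothing arm now has three formulas, one dividing by each $P(r_i)$, and trouble arises only when all three denominators are small. The optimal error is $n^{-3/2+o(1)}$ if the bidirected edges stand for three separate confounders. It is $n^{-1+o(1)}$ if they stand for a single one. The answer therefore depends on all formulas jointly, and on which combinations of rare events the confounders can produce.

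Our contributions are the following.

1. We determine the error exponent $\kappa$ for every diagram, target arm, and family of available experiments. We give a procedure with error $O(n^{-\kappa})$ and a lower bound $n^{-\kappa-o(1)}$ for all adaptive procedures.
2. We prove a sharp bound on the exponent when the substitution depends on recording non-manipulable variables.
3. We find all values of $\kappa$, realize each among POMISs, and show that computing $\kappa$ is $\Sigma_2^p$-hard.

## Preliminaries

Capital letters denote variables, bold letters denote sets, and $\mathfrak X_{\mathbf A}$ is the domain of $\mathbf A$. Domains of observed variables are fixed and finite, with at least two values. The reward $Y$ takes values in $\{0,1\}$.

A *diagram* $\mathcal G$ is a directed acyclic graph on $\mathbf V$ together with a family $\mathcal E$ of nonempty subsets of $\mathbf V$, called *sources*, that includes all singletons. A structural causal model (SCM) conforms to $\mathcal G$ if it has independent exogenous variables $(U_e)_{e\in\mathcal E}$ and assignments $W\leftarrow f_W(pa(W),(U_e)_{e\ni W})$. No positivity is assumed. Two vertices that share a source are joined by a bidirected edge. This convention (cf. Evans 2016) covers both pairwise confounders and confounders shared by a clique.

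Pulling the arm $do(\mathbf z)$ returns an independent draw of $\mathbf V$ from the interventional distribution $P_{\mathbf z}$. Its reward is $\mu_{\mathbf z}=P_{\mathbf z}(Y=1)$.

The *c-components* of a set $\mathbf A$ are the connected components of the bidirected edges within $\mathbf A$. We write $\mathcal E(\mathbf A)$ for the sources that meet $\mathbf A$. Distinct c-components of a set meet disjoint families of sources.

We use two published results.

- **POMIS criterion** (Lee and Bareinboim 2018). Suppose all variables other than $Y$ are manipulable. Remove the directed and bidirected edges into $\mathbf Z$, and keep only $Y$ and its ancestors. Let $\mathbf T$ be the smallest set that contains $Y$ and is closed under children and bidirected neighbors. Then $\mathbf Z$ is a POMIS if and only if $\mathbf Z=pa(\mathbf T)\setminus\mathbf T$.
- **Finner's inequality** (Finner 1992). Let each event $F_j$ be determined by a subfamily $(U_e)_{e\in\mathcal E_j}$ of independent variables. If $\lambda_j\ge0$ and $\sum_{j:e\in\mathcal E_j}\lambda_j\le1$ for every $e$, then $P(\bigcap_jF_j)\le\prod_jP(F_j)^{\lambda_j}$.

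## Replacing an Arm with Other Arms

An *instance* consists of $\mathcal G$, $Y$, a target arm $do(\mathbf X=\mathbf x)$, and a nonempty family $\mathbb Z$ of available intervention sets. Neither $\mathbf X$ nor any member of $\mathbb Z$ contains $Y$. Constants below may depend on the instance and the domains, but never on the SCM.

**Definition 1 (Replacement error).** An *$n$-pull converter* is a randomized procedure that adaptively pulls at most $n$ arms $do(\mathbf z)$ with $\mathbf Z\in\mathbb Z$, and then outputs a bit $\hat Y$. The *replacement error* is
$$\delta_n=\inf_{\text{converters}}\ \sup_{\text{SCMs conforming to }\mathcal G}\ \bigl|P(\hat Y=1)-\mu_{\mathbf x}\bigr|.$$

An estimate in $[0,1]$ can be turned into a bit with the same mean. Hence $\delta_n$ is also the minimax bias of such estimates.

Let $\mathbf D$ consist of $Y$ and its ancestors in $\mathcal G\setminus\mathbf X$. We call the c-components of $\mathbf D$ *districts*. Let $\mathbb C$ be the family of subsets of $\mathbf D$ that have exactly one c-component. For $\mathbf A\subseteq\mathbf D$, let $\chi_{\mathbf A}\in\{0,1\}^{\mathbb C}$ indicate the c-components of $\mathbf A$.

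For $\mathbf v\in\mathfrak X_{\mathbf D}$ and $W\in\mathbf D$, let $E_W(\mathbf v)$ be the event that $f_W$ returns $v_W$ when its parents are set according to $(\mathbf v,\mathbf x)$. Put $q_{\mathbf v}(\mathbf A)=P(\bigcap_{W\in\mathbf A}E_W(\mathbf v))$. These are the c-factors of Tian and Pearl (2002). We have $q_{\mathbf v}(\mathbf D)=P_{\mathbf x}(\mathbf v)$, and $q_{\mathbf v}(\mathbf A)$ is the product of $q_{\mathbf v}$ over the c-components of $\mathbf A$.

**Definition 2 (Exposed set, ratio).** A nonempty $\mathbf A\subseteq\mathbf D$ is *exposed* if some $\mathbf Z\in\mathbb Z$ satisfies $\mathbf A\cap\mathbf Z=\emptyset$ and $pa(\mathbf A)\setminus\mathbf A\subseteq\mathbf Z$. A *ratio* is a list of exposed *numerators* $\mathbf A_1,\dots,\mathbf A_s$ and exposed *denominators* $\mathbf B_1,\dots,\mathbf B_t$, with repetitions allowed, such that
$$\sum_i\chi_{\mathbf A_i}-\sum_j\chi_{\mathbf B_j}=\chi_{\mathbf D}.\tag{1}$$

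Suppose $\mathbf Z$ exposes $\mathbf A$ and $\mathbf z$ is consistent with $(\mathbf v,\mathbf x)$. A pull of $do(\mathbf z)$ agrees with $\mathbf v$ on $\mathbf A$ exactly when $\bigcap_{W\in\mathbf A}E_W(\mathbf v)$ occurs. So one pull tosses a coin of bias $q_{\mathbf v}(\mathbf A)$.

When $q_{\mathbf v}(\mathbf D)>0$, a ratio gives the formula $q_{\mathbf v}(\mathbf D)=\prod_iq_{\mathbf v}(\mathbf A_i)/\prod_jq_{\mathbf v}(\mathbf B_j)$. Eq. (1) has two further consequences that we use often. Every district is a c-component of some numerator. Also, a vertex of $\mathbf D$ that lies in no denominator lies in exactly one numerator.

The next definition describes the possible orders of magnitude of the c-factors. The reader should think of $q_{\mathbf v}(\mathbf A)\approx n^{-a(\mathbf A)}$.

**Definition 3 (Profile).** A vector $a\in\mathbb R^{\mathbb C}$ is a *profile* if for every $\mathbf S\in\mathbb C$ there are weights $w^{\mathbf S}_e\ge0$, $e\in\mathcal E(\mathbf S)$, such that
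$$\sum_{e\in\mathcal E(\mathbf C)}w_e^{\mathbf S}\ \ge\ a(\mathbf C)\quad\text{for all }\mathbf C\in\mathbb C\text{ with }\mathbf C\subseteq\mathbf S,$$
with equality for $\mathbf C=\mathbf S$. For any $\mathbf A\subseteq\mathbf D$ we put $a(\mathbf A)=\langle a,\chi_{\mathbf A}\rangle$.

Profiles form a rational polyhedral cone. They are nonnegative. They are also monotone under inclusion, because the c-components of a subset of $\mathbf S$ meet disjoint parts of $\mathcal E(\mathbf S)$. Any nonnegative weights on the sources give a profile $a(\mathbf A)=\sum_{e\in\mathcal E(\mathbf A)}w_e$. In particular, nonnegative vertex weights give a profile, and without bidirected edges there are no others.

**Definition 4 (Exponent).** At a profile $a$, an exposed set $\mathbf A$ is *rare* if $a(\mathbf A)>1$ and *common* otherwise. A ratio is *safe* at $a$ if its denominators are common and
$$\sum_i\bigl(a(\mathbf A_i)-1\bigr)_+\le a(\mathbf D).\tag{2}$$
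A profile is *obstructed* if no ratio is safe at it. The *exponent* of the instance is
$$\kappa=\inf\{a(\mathbf D): a\text{ is an obstructed profile}\},\qquad\inf\emptyset=\infty.$$

Informally, we can divide only by probabilities that are visible in $n$ pulls. In addition, seeing all the rare numerators must be at least as likely as the event we are trying to reproduce.

By (1), condition (2) is equivalent to
$$\sum_i\min\{a(\mathbf A_i),1\}\ge\sum_ja(\mathbf B_j).\tag{3}$$
Monotonicity then gives a convenient sufficient condition.

> $(\star)$ A ratio is safe if its denominators are common and can be assigned to distinct numerators that contain them.

### Characterizing the Replacement Error

We will show that $\kappa$ is the decay exponent of $\delta_n$. Three structural propositions come first, followed by the upper and lower bounds. Part (a) of the first is the telescoping identity of Tian and Pearl (2002).

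**Proposition 1.** *(a) If $\mathbf C$ is a c-component of an exposed set $\mathbf B$, then $\chi_{\mathbf C}$ is an integer combination of vectors $\chi_{\mathbf B'}$ with $\mathbf B'\subseteq\mathbf B$ exposed.*

*(b) If every district lies in an exposed set, then $\kappa\ge1$. Otherwise the zero profile is obstructed and $\kappa=0$.*

*Proof.* (a) Fix a topological order. The prefixes $\mathbf B_{<W}$ and $\mathbf B_{\le W}$ are exposed or empty. No bidirected edge joins $\mathbf C$ to $\mathbf B\setminus\mathbf C$, so for $W\in\mathbf C$,
$$\chi_{\mathbf B_{\le W}}-\chi_{\mathbf B_{<W}}=\chi_{\mathbf C_{\le W}}-\chi_{\mathbf C_{<W}}.$$
Summing over $W\in\mathbf C$ gives $\chi_{\mathbf C}$.

(b) A district is a c-component of every subset of $\mathbf D$ that contains it. So if every district lies in an exposed set, (a) produces a ratio. When $a(\mathbf D)\le1$, all exposed sets are common and this ratio is safe. If some district lies in no exposed set, there is no ratio at all. ∎

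Fix a profile. Call $\mathbf C\in\mathbb C$ *hidden* if it is not a c-component of any common set. Call a list of rare sets *matching* if the sum of their vectors $\chi$ agrees with $\chi_{\mathbf D}$ on the hidden coordinates.

**Proposition 2.** *Some ratio is safe at $a$ if and only if some matching list $(\mathbf A_i)$ has $\sum_i(a(\mathbf A_i)-1)\le a(\mathbf D)$. There is a finite set $\Phi$ of ratios that contains a safe ratio for every unobstructed profile. The exponent $\kappa$ is rational or infinite, and it is computable.*

*Proof.* The rare numerators of a safe ratio form a matching list that satisfies the inequality.

Conversely, take a matching list. The vector $\chi_{\mathbf D}-\sum_i\chi_{\mathbf A_i}$ is supported on coordinates that are not hidden. By Prop. 1(a) and monotonicity, it is an integer combination of vectors of common sets. Add the sets with positive coefficients as numerators and those with negative coefficients as denominators. This gives a ratio with common denominators whose rare numerators are the given list, which proves the first claim.

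Deleting the sets that have no hidden c-component keeps a list matching and does not increase the sum. Each remaining set has its own district as a c-component, so at most $|\mathbf D|$ sets remain. The ratio built above depends only on the list and on the family of rare sets. There are finitely many such choices, and they give $\Phi$.

Finally, the obstructed profiles with a given family of rare sets are defined by finitely many explicit rational linear inequalities, some of them strict. If this set is nonempty, the infimum of $a(\mathbf D)\ge0$ over it is the value of a rational linear program. The exponent is the least of these values. ∎

We next show that profiles are exactly the orders of magnitude that SCMs can produce. The construction in (b) superposes product examples of the kind that make fractional covering bounds tight (Atserias, Grohe, and Marx 2013).

**Proposition 3.** *(a) In any SCM, if $q_{\mathbf v}(\mathbf D)>0$ and $m>1$, then $-\log_mq_{\mathbf v}$ is a profile.*

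*(b) There is a closed box $\Theta\subset(0,1)^{\mathbb C}$ with nonempty interior and the following property. For every profile $a$, every $n\ge1$ and every $\theta\in\Theta$, there are independent variables $(U_e)$ and events $(E_W)_{W\in\mathbf D}$, with $E_W$ determined by $(U_e)_{e\ni W}$, such that*
$$P\Bigl(\bigcap_{W\in\mathbf C}E_W\Bigr)=\theta_{\mathbf C}\,n^{-a(\mathbf C)}\quad\text{for all }\mathbf C\in\mathbb C.$$

*Proof.* (a) Let $a=-\log_mq_{\mathbf v}$ and fix $\mathbf S\in\mathbb C$. Consider weights $\lambda_{\mathbf C}\ge0$ on the sets $\mathbf C\in\mathbb C$ inside $\mathbf S$, with $\sum_{\mathbf C:e\in\mathcal E(\mathbf C)}\lambda_{\mathbf C}\le1$ for each source $e$. Finner's inequality gives $\sum\lambda_{\mathbf C}a(\mathbf C)\le a(\mathbf S)$. Equality holds when $\lambda$ is the unit weight on $\mathbf S$. By linear programming duality, an optimal dual solution is the required $w^{\mathbf S}$.

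(b) Let $U_e$ take values in $\mathbb C\cup\{*\}$. It takes the value $\mathbf S$ with probability $\varepsilon_{\mathbf S}n^{-w^{\mathbf S}_e}$ if $e\in\mathcal E(\mathbf S)$, and with probability zero otherwise. The numbers $\varepsilon_{\mathbf S}$ are chosen below. Let $E_W$ be the event that all sources containing $W$ take one common value $\mathbf S$, and that $W\in\mathbf S$.

Neighbors in $\mathbf C$ share a source. So $\bigcap_{W\in\mathbf C}E_W$ says that all sources in $\mathcal E(\mathbf C)$ take one value $\mathbf S\supseteq\mathbf C$. We therefore need
$$\theta_{\mathbf C}=\varepsilon_{\mathbf C}^{|\mathcal E(\mathbf C)|}+\sum_{\mathbf S\supsetneq\mathbf C}\varepsilon_{\mathbf S}^{|\mathcal E(\mathbf C)|}\;n^{\,a(\mathbf C)-\sum_{e\in\mathcal E(\mathbf C)}w^{\mathbf S}_e}.\tag{4}$$
By Def. 3, every power of $n$ in (4) is at most $1$.

Let $r=|\mathcal E|$, and consider the positive vectors $\theta$ with
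$$\sum_{\mathbf S}\theta_{\mathbf S}^{1/r}<1\qquad\text{and}\qquad\sum_{\mathbf S\supsetneq\mathbf C}\theta_{\mathbf S}^{1/r}<\theta_{\mathbf C}\ \text{ for all }\mathbf C.$$
This set is open, and it contains $\theta_{\mathbf C}=\gamma^{(2r)^{|\mathbf C|}}$ for small $\gamma>0$. Choose $\Theta$ inside it.

Now solve (4) in order of decreasing $|\mathbf C|$. Inductively $0<\varepsilon_{\mathbf S}\le\theta_{\mathbf S}^{1/r}$ for all larger sets, so the sum in (4) is less than $\theta_{\mathbf C}$. Hence there is a solution with $0<\varepsilon_{\mathbf C}\le\theta_{\mathbf C}^{1/r}$. Since $\sum_{\mathbf S}\varepsilon_{\mathbf S}<1$, each $U_e$ has a valid distribution. ∎

We turn to the converter. It does not know the profile, so it does not know which ratio is safe. We resolve this by truncating the estimate from each ratio, and passing to the next ratio with probability equal to the fraction of the mean that truncation removed.

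Fix $\mathbf v$, write $q=q_{\mathbf v}$, and take a ratio and a batch size $b\ge1$. Using fresh pulls, draw independent counts
$$K_i\sim\mathrm{Bin}(b,q(\mathbf A_i)),\quad L_j\sim\mathrm{Bin}(b,q(\mathbf B_j)),\quad K_i'\sim\mathrm{Bin}(b-1,q(\mathbf A_i)),\quad L_j'\sim\mathrm{Bin}(b+1,q(\mathbf B_j)).$$
Define
$$Q=\prod_i\frac{K_i}{b}\prod_j\frac{b+1}{L_j+1},\qquad Q'=\prod_i\frac{K_i'+1}{b}\prod_j\frac{b+1}{L_j'},$$
with $Q'=\infty$ if some $L'_j=0$. Let $\ell$ be the largest value of $s+t$ in $\Phi$, and put $c=3^\ell$. The outer loop of Alg. 1 is the Bernoulli race of Dughmi et al. (2017), run with shrinking budgets.

**Algorithm 1** Converting other arms into the target arm

```
function COIN(v, b)
    H ← 0
    for each ratio in Φ do
        draw Q and Q' for this ratio, at v, with batch size b
        if Q ≤ c then H ← H + Q
        if Q' ≤ c then break
    return heads with probability H / (c|Φ|)

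function CONVERT(n)
    for k = 1, 2, ... do
        b ← floor( n / (6ℓ|Φ|k²) )
        if b = 0 then return 0
        draw v uniformly from the domain of D
        if COIN(v, b) is heads then return the value of Y in v
```

**Proposition 4.** *If $0<\kappa<\infty$, Alg. 1 is an $n$-pull converter with error $O(n^{-\kappa})$ in every SCM. If $\kappa=\infty$, then $\delta_n\le e^{-\Omega(n)}$.*

*Proof.* Let $0<\kappa<\infty$. A call to COIN uses at most $3\ell|\Phi|b$ pulls, so the total is at most $\sum_kn/(2k^2)<n$. We claim that
$$0\le q(\mathbf D)-\mathbb E H\le O(b^{-\kappa}).\tag{5}$$

If $q(\mathbf D)=0$, some district has $q=0$. Every ratio then has a numerator with $q=0$, so $H=0$ and (5) holds. Assume from now on that $q(\mathbf D)>0$.

The binomial probabilities $\beta_{b,p}$ satisfy
$$\tfrac kb\,\beta_{b,p}(k)=p\,\beta_{b-1,p}(k-1),\qquad\tfrac{b+1}{l+1}\,\beta_{b,p}(l)=p^{-1}\beta_{b+1,p}(l+1).$$
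Multiplying these over the numerators and denominators of a ratio $\varphi$ gives
$$\mathbb E\bigl[Q\,\mathbf 1\{Q\le c\}\bigr]=q(\mathbf D)\,\pi_\varphi,\qquad\text{where }\pi_\varphi=P(Q'\le c).$$
The loop reaches $\varphi$ with probability $\prod_{\psi\text{ before }\varphi}(1-\pi_\psi)$, independently of the draws for $\varphi$. The resulting sum telescopes:
$$\mathbb EH=q(\mathbf D)\Bigl(1-\prod_{\varphi\in\Phi}(1-\pi_\varphi)\Bigr).\tag{6}$$

Put $m=2q(\mathbf D)^{-1/\kappa}$ and $a=-\log_mq$. By Prop. 3(a), $a$ is a profile, and $a(\mathbf D)<\kappa$. So some $\varphi\in\Phi$ is safe at $a$. Writing $\bar q_i=\max\{q(\mathbf A_i),1/m\}$, safety in the form (3) says
$$q(\mathbf B_j)\ge1/m\ \text{ for all }j,\qquad\prod_i\bar q_i\le\prod_jq(\mathbf B_j).$$

Suppose $b\ge m$. By the Chernoff bounds, each of the events $K_i'>2b\bar q_i$ and $L_j'<(b+1)q(\mathbf B_j)/2$ has probability at most $e^{-b/(8m)}$. If none occurs, then $(K_i'+1)/b\le3\bar q_i$ for all $i$, and so $Q'\le3^s2^t\le c$. Hence $1-\pi_\varphi\le2\ell e^{-b/(8m)}$. This bound also holds when $b<m$, since its right side then exceeds $1$.

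With $u=b\,q(\mathbf D)^{1/\kappa}$, Eq. (6) now gives
$$0\le q(\mathbf D)-\mathbb EH\le2\ell\,b^{-\kappa}\,u^\kappa e^{-u/16}.$$
The function $u^\kappa e^{-u/16}$ is bounded, which proves (5).

Compare CONVERT with an ideal race that has no budget and whose coin has bias exactly $q_{\mathbf v}(\mathbf D)/(c|\Phi|)$. Each ideal round stops with probability $p=1/(c|\Phi||\mathfrak X_{\mathbf D}|)$, and the accepted $\mathbf v$ has law $P_{\mathbf x}$. By (5), the two races can be coupled so that they first differ in round $k$ with probability at most $(1-p)^{k-1}O((k^2/n)^\kappa)$. This includes a round with $b=0$, because $k^2/n$ is then bounded below. Summing over $k$ gives $O(n^{-\kappa})$.

If $\kappa=\infty$, some ratio is safe at the profile $a(\mathbf A)=2|\mathbf A|$, and that ratio has no denominators. One pull per numerator then gives a coin of bias exactly $q_{\mathbf v}(\mathbf D)$. The race with this coin is unfinished after $n$ pulls with probability at most $(1-1/|\mathfrak X_{\mathbf D}|)^{\lfloor n/s\rfloor}$. ∎

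The lower bound applies to every converter, whether or not it uses ratios. It starts from the classical observation that an expectation over finitely many samples is a polynomial in the sampling probabilities (Halmos 1946).

**Proposition 5.** *If $a$ is an obstructed profile, then $\delta_n=\Omega(n^{-a(\mathbf D)})$.*

*Proof.* *The models.* Name two values of each variable $0$ and $1$, in such a way that $\mathbf x$ is all ones. For $\theta\in\Theta$, take the events of Prop. 3(b). A variable $W\in\mathbf D$ is assigned $1$ if $E_W$ occurs and all its parents equal $1$, and is assigned $0$ otherwise. Variables outside $\mathbf D$ are assigned $0$. Write
$$q(\mathbf A)=P\Bigl(\bigcap_{W\in\mathbf A}E_W\Bigr)=\theta^{\chi_{\mathbf A}}n^{-a(\mathbf A)}.$$
Every vertex of $\mathbf D$ reaches $Y$ within $\mathbf D$, so $\mu_{\mathbf x}=q(\mathbf D)$.

Fix the coordinates of $\theta$ that are not hidden, and let the hidden coordinates vary over their box. Then $q(\mathbf A)$ stays fixed for every common set $\mathbf A$. Let $\mathcal R$ be the family of rare sets.

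*One pull.* Consider an available arm $do(\mathbf z)$ and a nonempty set $\mathbf T$ of variables outside $\mathbf Z$. Let $\mathbf A$ consist of $\mathbf T$ and its ancestors in $\mathcal G\setminus\mathbf Z$. If $\mathbf A\subseteq\mathbf D$ and $\mathbf z$ is $1$ on $pa(\mathbf A)\setminus\mathbf A$, then $\mathbf A$ is exposed and $\mathbf T$ is all ones with probability $q(\mathbf A)$. Otherwise this probability is $0$.

By inclusion–exclusion, $P_{\mathbf z}$ is a fixed affine function of the numbers $q(\mathbf A)$ with $\mathbf A$ exposed. Thus
$$P_{\mathbf z}=\nu_{\mathbf z}+\sum_{\mathbf A\in\mathcal R}q(\mathbf A)\,\nu_{\mathbf z,\mathbf A},\tag{7}$$
where the signed measures $\nu$ do not depend on the hidden coordinates, and $\|\nu_{\mathbf z,\mathbf A}\|_1\le K$ for a constant $K$. Rare sets have $q(\mathbf A)\le1/n$, so $\|\nu_{\mathbf z}\|_1\le1+K|\mathcal R|/n$.

*All pulls.* We may assume that the converter makes exactly $n$ pulls. Write $P(\hat Y=1)$ as a sum over histories, substitute (7) for each pull, and expand. This gives
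$$P(\hat Y=1)=\sum_{\alpha\in\mathbb N^{\mathcal R}}g_\alpha\prod_{\mathbf A\in\mathcal R}q(\mathbf A)^{\alpha_{\mathbf A}},\qquad|g_\alpha|\le e^{K|\mathcal R|}(Kn)^{|\alpha|},$$
where $g_\alpha$ does not depend on the hidden coordinates.

To verify the bound on $g_\alpha$, note that there are at most $n^{|\alpha|}$ ways to choose which pulls contribute which rare sets. For each choice, sum out the history from the last pull to the first. The output probability is at most $1$, and the probabilities of choosing the arms sum to $1$ at each step. So the contribution is at most $K^{|\alpha|}(1+K|\mathcal R|/n)^n$ in absolute value.

It follows that the term indexed by $\alpha$ has absolute value at most
$$e^{K|\mathcal R|}K^{|\alpha|}\,n^{-\sum_{\mathbf A}\alpha_{\mathbf A}(a(\mathbf A)-1)}.\tag{8}$$

*Three kinds of terms.* Choose $\eta>0$ with $a(\mathbf A)\ge1+\eta$ on $\mathcal R$, and an integer $J>a(\mathbf D)/\eta$. View $\alpha$ as a list of rare sets.

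- The terms with $|\alpha|>J$ sum to $o(n^{-a(\mathbf D)})$, by (8) and a geometric series with ratio $K|\mathcal R|n^{-\eta}$.
- If $|\alpha|\le J$ and $\alpha$ is matching, then $\sum\alpha_{\mathbf A}(a(\mathbf A)-1)>a(\mathbf D)$ by Prop. 2, since $a$ is obstructed. These finitely many terms are also $o(n^{-a(\mathbf D)})$.
- As functions of the hidden coordinates, the remaining terms lie in the span of a fixed finite set of monomials. This set does not contain $M=\prod_{\mathbf C}\theta_{\mathbf C}$, where the product is over the hidden districts.

Distinct monomials are linearly independent on a box. So $M$ has positive distance from this span in the supremum norm, and the distance depends on neither $n$ nor the converter. The reward $\mu_{\mathbf x}$ is a fixed positive multiple of $n^{-a(\mathbf D)}M$. Hence some $\theta$ gives error $\Omega(n^{-a(\mathbf D)})$. ∎

**Theorem 6.** *For every instance and every choice of finite domains, exactly one of the following holds.*

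1. *$\kappa=0$, and $\delta_n$ is bounded away from zero.*
2. *$\kappa$ is a rational number at least $1$, and*
$$n^{-\kappa-o(1)}\ \le\ \delta_n\ \le\ O(n^{-\kappa}).$$
3. *$\kappa=\infty$, and $\delta_n\le e^{-\Omega(n)}$.*

*Proof.* The cases are exhaustive by Props. 1 and 2, and the upper bounds are Prop. 4. For the lower bounds, apply Prop. 5 to the zero profile in case 1, noting that $\delta_n$ is nonincreasing. In case 2, apply it to obstructed profiles with $a(\mathbf D)$ arbitrarily close to $\kappa$. ∎

Thus the exponent depends neither on the domain sizes nor on the value $\mathbf x$.

The theorem also constrains procedures that output an exact pull after a random number $\tau$ of other pulls. Stopping such a procedure at time $n$ shows that $\sup P(\tau>n)\ge\delta_n$, where the supremum is over SCMs. Hence $\sup\mathbb E\,\tau^p=\infty$ for every $p>\kappa$.

## The Exponent under Non-manipulability

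Let $\mathbf N\subseteq\mathbf V\setminus\{Y\}$ be non-manipulable, so that $\mathbf X$ and all members of $\mathbb Z$ avoid $\mathbf N$. The *projection* $\mathcal H$ of $\mathcal G$ onto $\mathbf V\setminus\mathbf N$ has the following edges.

- It has $W\to W'$ if $\mathcal G$ has a directed path from $W$ to $W'$ whose interior lies in $\mathbf N$.
- It has $W\leftrightarrow W'$ if both are reached from members of one source by directed paths, possibly of length zero, in which every vertex but the last lies in $\mathbf N$.

Lee and Bareinboim (2019) showed that projection preserves the POMISs. It need not preserve the exponent, because a ratio may use recorded values of $\mathbf N$. The next result bounds the exponent when those records are indispensable. By Prop. 1(b), its hypothesis depends only on the edges of $\mathcal H$.

**Theorem 7.** *If $\kappa(\mathcal H)=0$, then $\kappa(\mathcal G)\le|\mathbf N|$. For every $k\ge1$, there is such an instance with $\kappa(\mathcal G)=|\mathbf N|=k$.*

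*Proof.* Suppose $\kappa(\mathcal G)>|\mathbf N|$. For small $\varepsilon>0$, some ratio is safe at the profile $a(\mathbf A)=(1+\varepsilon)|\mathbf A\cap\mathbf N|$. Its denominators avoid $\mathbf N$, so each vertex of $\mathbf N\cap\mathbf D$ lies in exactly one numerator.

For each district, choose a numerator that contains it. Let $\iota(W)$ be the index chosen for the district of $W$. Then $\iota$ is constant along bidirected edges in $\mathbf D$.

An exposed set contains all non-manipulable parents of its vertices. So if $R\to W$ is an edge in $\mathbf D$ with $R\in\mathbf N$, both $\mathbf A_{\iota(R)}$ and $\mathbf A_{\iota(W)}$ contain $R$. This forces $\iota(R)=\iota(W)$.

In $\mathcal H$, the role of $\mathbf D$ is played by $\mathbf D\setminus\mathbf N$. The paths that define a bidirected edge within this set lie in $\mathbf D$, so $\iota$ is constant along such edges. Hence every district of $\mathcal H$ lies in some $\mathbf A_i\setminus\mathbf N$. The set $\mathbf Z$ that exposes $\mathbf A_i$ in $\mathcal G$ also exposes $\mathbf A_i\setminus\mathbf N$ in $\mathcal H$, again because $\mathbf A_i$ is closed under non-manipulable parents. Therefore $\kappa(\mathcal H)\ge1$ by Prop. 1(b), which proves the bound.

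For sharpness, let $\mathbf N=\{R_1,\dots,R_k\}$, with edges $W_{i-1}\leftarrow R_i\to W_i$ and $W_0,\dots,W_k\to Y$. Let $\mathbf X=\emptyset$, and let $\mathbb Z$ consist of the nonempty prefixes and suffixes of $(W_0,\dots,W_k)$. In $\mathcal H$ the $W_i$ form one district, which every member of $\mathbb Z$ meets. So $\kappa(\mathcal H)=0$.

In $\mathcal G$, if $a(\mathbf D)\le k$, then some $\{R_i\}$ is common. Take it as the only denominator, with numerators
$$\{R_1,\dots,R_i,W_0,\dots,W_{i-1}\},\qquad\{R_i,\dots,R_k,W_i,\dots,W_k\},\qquad\{Y\}.$$
This ratio is safe by $(\star)$, so $\kappa(\mathcal G)\ge k$. ∎

## Exponents among POMISs

Call an instance a *POMIS instance* if $\mathbf X$ is a POMIS and $\mathbb Z$ is a family of other POMISs. These are the instances on which the solvers of Lee and Bareinboim (2019) invoke z²ID. We show that they already exhibit every exponent.

**Proposition 8.** *An instance with $\mathbf X=\emptyset$ and $\mathbf D=\mathbf V$ can be transformed in polynomial time into a POMIS instance with the same exponent.*

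*Proof.* Add vertices $T$ and $X_0$ and a new reward $Y'$. Make $T$ a parent of every old vertex, and make every vertex other than $Y'$ a parent of $Y'$. Add pairwise confounders between $T$ and $Y'$, and between $X_0$ and every other vertex. The new target is $\{X_0\}$. The new family consists of $\mathbf V\cup\{X_0\}$ and the sets $\mathbf Z\cup\{T\}$ for $\mathbf Z\in\mathbb Z$.

For each of these sets, the closure of $Y'$ in the POMIS criterion contains every vertex that is not intervened on. For $\mathbf Z\cup\{T\}$ the closure passes through $X_0$, and for the other two sets it passes through $T$. All intervened vertices are parents of $Y'$, so all these sets are POMISs.

The new $\mathbf D$ is $\mathbf V\cup\{T,Y'\}$, and $\{T,Y'\}$ is a district. The set $\mathbf Z\cup\{T\}$ exposes no set containing $Y'$, since it leaves $X_0$ free. So the exposed sets are the old ones, together with $\{T\}$ and $\{T,Y'\}$. The confounders at $X_0$ act as singleton sources on the new $\mathbf D$. A new profile is therefore an old profile together with a profile on $\{T,Y'\}$.

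If an old ratio is safe at the old part of a profile, it remains safe after adding the numerator $\{T,Y'\}$. Conversely, extend an old profile by zero. Any ratio that is safe at the extension remains safe after deleting its copies of $\{T\}$ and $\{T,Y'\}$. So the two infima in Def. 4 agree. ∎

In the next two proofs, there are no bidirected edges and $\mathbf X=\emptyset$. We describe an experiment by its *free set* $\mathbf F$, meaning that $\mathbf Z=\mathbf V\setminus(\mathbf F\cup\{Y\})$.

**Theorem 9.** *The values of $\kappa$ are exactly $0$, $\infty$, and the rationals that are at least $1$. Each is attained by a POMIS instance.*

*Proof.* Theorem 6 excludes other values. By Prop. 8, it suffices to give examples with $\mathbf X=\emptyset$ and $\mathbf D=\mathbf V$. The chain $R\to W\to Y$ has $\kappa=0$ for $\mathbb Z=\{\{R\}\}$, and $\kappa=\infty$ for $\mathbb Z=\{\{R\},\{W\}\}$.

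Now let $m\ge r\ge1$ be integers. Take four layers
$$\{R_1,\dots,R_m\},\qquad\mathbf M=\{M_1,\dots,M_m\},\qquad\{W_1,W_2\},\qquad\{Y\},$$
with all edges from each layer to the next. The free sets are $\emptyset$, $\mathbf I\cup\mathbf M\cup\{W_1\}$, and $\mathbf I\cup\{M_j,W_2\}$. Here $\mathbf I$ ranges over the $r$-subsets of the first layer, and $1\le j\le m$. We show that $\kappa=m/r$.

Suppose $a(\mathbf D)\le m/r$. Choose the lightest $\mathbf I$ and the lightest $M_j$. Then $a(\mathbf I\cup\{M_j\})\le\frac rm\,a(\mathbf D)\le1$. Take $\mathbf I\cup\{M_j\}$ as the only denominator, with numerators
$$\mathbf I\cup\mathbf M\cup\{W_1\},\qquad\mathbf I\cup\{M_j,W_2\},\qquad\{Y\},\qquad\{R_i\}\ \text{ for each }R_i\notin\mathbf I.$$
This ratio is safe by $(\star)$, so $\kappa\ge m/r$.

For the reverse inequality, give each $R_i$ weight $(1+\varepsilon)/r$ and all other vertices weight zero. An exposed set containing some $M_j$ contains $r$ vertices of the first layer, so it is rare. In a safe ratio, each $M_j$ would therefore lie in exactly one numerator.

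However, a numerator containing $W_1$ contains all of $\mathbf M$, and a numerator containing $W_2$ contains some $M_j$. These two numerators differ, since no free set contains both $W_1$ and $W_2$. So the profile is obstructed, and letting $\varepsilon\to0$ gives $\kappa\le m/r$. ∎

Def. 4 asks for a profile that defeats every ratio. The next theorem shows that this alternation of quantifiers reflects real computational difficulty. The second half of its proof adapts an idea of Liberatore (2005) on smallest equivalent subformulas.

**Theorem 10.** *Given a POMIS instance, with $\mathbb Z$ listed explicitly, and an integer $k$, it is $\Sigma_2^p$-hard to decide whether $\kappa\le k$.*

*Proof.* Let $\Gamma$ be a CNF formula with nonempty clauses. For a set $S$ of its variables, let $\Gamma[S]$ consist of the clauses whose variables all lie in $S$.

Create a vertex $R_u$ for each variable $u$ and a vertex for each clause $K$. Add $R_u\to K$ when $u$ occurs in $K$, and make all these vertices parents of $Y$. The free sets are $\emptyset$ and, for each literal $\lambda$ of each variable $u$, the set $\mathbf F_\lambda=\{R_u\}\cup\{K:\lambda\in K\}$.

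Given a profile $a$, let $S=\{u:a(\{R_u\})>1\}$. We claim that $a$ is obstructed if and only if $\Gamma[S]$ is unsatisfiable.

Suppose $\Gamma[S]$ has a satisfying assignment. Allocate each of its clauses to a variable that satisfies it. Use as numerators $\{Y\}$ and, for every $u$, the vertex $R_u$ together with its allocated clauses. For each remaining clause $K$, choose a variable $u\notin S$ that occurs in it, and add the numerator $\{R_u,K\}$ and the denominator $\{R_u\}$. This ratio is safe by $(\star)$.

Conversely, in a safe ratio each $R_u$ with $u\in S$ lies in exactly one numerator. Choose a literal $\lambda_u$ of $u$ whose experiment exposes that numerator. A clause $K$ of $\Gamma[S]$ lies in some numerator, which also contains $R_u$ for some variable $u$ of $K$. Then $K\in\mathbf F_{\lambda_u}$. So the literals $\lambda_u$ satisfy $\Gamma[S]$, and the claim holds. Consequently,
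$$\kappa=\min\{|S|:\Gamma[S]\text{ is unsatisfiable}\}.\tag{9}$$

Given a CNF formula $\psi(x_1,\dots,x_p,y_1,\dots,y_d)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $x$ makes it unsatisfiable (Stockmeyer 1976). Put $t=p+d$ and $k=p(t+1)+t$, and build $\Gamma$ as follows.

- Introduce variables $g_1,\dots,g_p$.
- For each literal $\lambda$ of each $x_i$, introduce a *chain* of variables $u_{\lambda,0},\dots,u_{\lambda,t}$. Add the clauses $u_{\lambda,0}$, $\ u_{\lambda,j-1}\Rightarrow u_{\lambda,j}$ for $1\le j\le t$, and $u_{\lambda,t}\Rightarrow g_i$.
- For each clause of $\psi$, replace every $x$-literal $\lambda$ by $\neg u_{\bar\lambda,t}$, append $\neg g_1\vee\dots\vee\neg g_p$, and add the result to $\Gamma$.

Suppose an assignment $x$ makes $\psi$ unsatisfiable. Let $S$ contain all the $y$'s, all the $g$'s, and the chains of the true literals. Then $|S|=k$ and $\Gamma[S]$ is unsatisfiable.

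Conversely, let $|S|\le k$ with $\Gamma[S]$ unsatisfiable. Then $S$ contains at most $p$ complete chains. Set a chain variable to true exactly when it and all its predecessors lie in $S$. If some $x_i$ had no complete chain, setting $g_i$ to false and the other $g$'s to true would satisfy $\Gamma[S]$.

So each $x_i$ has exactly one complete chain, and these chains define an assignment $x$. Any $y$ satisfying $\psi(x,y)$ would satisfy $\Gamma[S]$ with all $g$'s true. Hence there is no such $y$. Eq. (9) and Prop. 8 complete the reduction. ∎

## Analytical Evaluation

We now compute the exponents for Fig. 1. Table 1 collects the results.

| Diagram | Target | Available sets | $\kappa$ |
|---|---|---|---|
| Fig. 1a | $\emptyset$ | $\{B\},\{C\}$ | $1$ |
| Fig. 1a, $A$ projected out | $\emptyset$ | $\{B\},\{C\}$ | $0$ |
| Fig. 1a | $\{B\}$ | $\emptyset,\{C\}$ | $0$ |
| Fig. 1a | $\{C\}$ | $\emptyset,\{B\}$ | $0$ |
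| Fig. 1b, three confounders | $\emptyset$ | $\{W\}$, pairs of $R_i$ | $3/2$ |
| Fig. 1b, one confounder | $\emptyset$ | $\{W\}$, pairs of $R_i$ | $1$ |

Table 1: Exponents of the replacement error.

(**Fig. 1a**) For the target $\emptyset$, the districts $\{A,B,Y\}$ and $\{C\}$ lie in the exposed sets $\{A,B,Y\}$ and $\{A,C\}$. So $\kappa\ge1$. After projecting out $A$ there is a single district, which both experiments meet. Theorem 7 then gives $\kappa=1$.

For the target $\{B\}$ no exposed set contains $C$, and for the target $\{C\}$ none contains $Y$. The z²ID formulas for these two arms thus depend on positivity, and no method has a uniformly vanishing error.

(**Fig. 1b**) More generally, let $\mathbf R=\{R_1,\dots,R_m\}$ carry any sources such that each $R_i$ is confounded with another. Let the available sets be $\{W\}$ and the sets $\mathbf R\setminus\{R_i\}$.

If some $\{R_i\}$ is common, the ratio with numerators $\mathbf R$ and $\{R_i,W,Y\}$ and denominator $\{R_i\}$ is safe by $(\star)$. If all $\{R_i\}$ are rare, a safe ratio would put each $R_i$ in exactly one numerator, and that numerator would contain its whole district. But a numerator containing $W$ contains exactly one $R_i$, so no ratio is safe.

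By Def. 3, $\kappa$ is therefore the least total weight on the sources that gives every $R_i$ weight at least $1$. This is the *fractional edge cover number* of the confounders. It equals $3/2$ for a triangle and $1$ for a single shared confounder.

## Conclusions

We determined how accurately pulls of other arms can stand in for a pull of a given arm, uniformly over the models of a causal diagram. The error has a rational exponent, set by the most probable configuration for which no formula is safe. Every rational exponent from $1$ upward occurs among POMISs. When the substitution depends on recording non-manipulable variables, their number bounds the exponent.

The result has two limits. We have not determined the factor $n^{o(1)}$ between the bounds of Theorem 6. The constants in Alg. 1 can also be very large, so it establishes what is achievable and is not offered as a practical bandit solver.
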